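# Complexity-free bounds on overvaluation by leave-one-out least squares Monte Carlo in models with transition densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out least squares Monte Carlo (LOOLSM) algorithm of Woo, Liu and Choi omits each path from its own regression. The future of a path can nevertheless reach its exercise decision through the cash flows of other paths. We bound the resulting overvaluation without limiting the number of regressors and without assuming that the regressions converge. In a Markov model with transition densities, one bound holds for all symmetric regressions that are linear in the cash flows. It consists of a near-tie term and a null sequence that depends only on the pricing problem. The sequence is $O(N^{-1/4})$ for $N$ paths and bounded payouts in the Black–Scholes model. The near-tie term is zero for nonnegative weights, and a vanishing perturbation of the regressands makes it uniformly negligible for all weights. For unperturbed least squares and ridge regression it vanishes under mild regularity of the model, provided that the leverages do not accumulate at one. With positive densities and stable decisions, the LOOLSM price also consistently estimates the value of its own exercise policy. The density assumption cannot be dropped.

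**Keywords:** Bermudan option, Least squares Monte Carlo, Look-ahead bias, Leave-one-out cross-validation, Stochastic mesh

## 1. Introduction

Bermudan options on several assets are usually priced with the least squares Monte Carlo (LSM) algorithm of Longstaff and Schwartz (2001). It moves backward through the exercise dates and regresses future cash flows on functions of the current state. A richer regression can describe a better exercise policy, but it also lets each path see more of its own future. In the extreme case of interpolation, LSM returns the price under perfect foresight. A buyer who needs a conservative value must therefore keep the regression small or simulate a second set of paths.

Woo, Liu and Choi (2024) propose a way around this choice. Their LOOLSM algorithm decides each path from the regression that omits it, at almost no extra cost. They recommend it as a low estimator even with high-order bases, and they extend it to ridge, weighted and kernel regression. This study asks whether that recommendation is justified for regressions of arbitrary complexity.

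### 1.1. Look-ahead bias in the LOOLSM method

With one regression date, leaving out a path removes look-ahead bias exactly. With more dates it does not. The future of path $n$ enters the later regressions of the other paths and alters their cash flows. Those cash flows are the regressands for the earlier decisions on path $n$. Section 2.2 gives an example in which this feedback overvalues the option by a constant.

Existing theory controls the reuse of paths through the size of the regression. Clément, Lamberton and Protter (2002) fix the number $M$ of regressors. Stentoft (2004), Glasserman and Yu (2004) and Gerhold (2011) let it grow slowly with the number $N$ of paths. Egloff (2005) and Zanger (2013, 2018) give bounds that are informative when the dimension of the regression class is small compared with $N$. The corrections of Fries (2008) and Kan et al. (2009) rest on a normal approximation to the regression error.

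The theorem of Woo, Liu and Choi compares LSM with a modified LOOLSM algorithm when $M/N$ is small. It does not compare LOOLSM with the true price. To our knowledge, no earlier result does so when $M$ is comparable to $N$, where look-ahead bias is most severe.

### 1.2. Contribution of this study

We show that the randomness of the transitions suppresses the feedback, whatever the size of the regression.

- **Theorem 1** assumes that the transitions have densities. It bounds the overvaluation of every linear leave-one-out rule by a null sequence and a near-tie term. The bound involves no dimension, bandwidth or approximation error of the regression.
- **Corollary 1** disposes of the near-tie term for nonnegative weights. It does the same for arbitrary weights after a vanishing amount of noise is added to the regressands.
- **Theorem 2** treats least squares and ridge regression without added noise. It needs a regular model and leverages that do not accumulate at one.
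- **Theorem 3** shows, for positive densities and stable decisions, that the LOOLSM price estimates the out-of-sample value of the fitted policy. That policy need not be close to optimal.

The proofs do not delete or resample a path, which would disturb every later regression. They *swap the futures of two paths*. The later regressions then see the same data, and two cash flows merely change places. A suitable weight makes the swap measure-preserving. Averaging over swaps shows that LOOLSM obeys, up to small errors, the recursion of the stochastic mesh of Broadie and Glasserman (2004). The mesh appears only in the proofs, so the algorithm never needs the densities.

Several tools come from elsewhere. The treatment of swaps follows the method of exchangeable pairs (Stein, 1986; Chatterjee, 2007). The count of reversed decisions adapts the classical bound on the average sensitivity of linear threshold functions (Gotsman and Linial, 1994). Theorem 3 uses the covariance argument of Rogers and Wagner (1978). The scale $N^{-1/4}$ occurs in the analysis by Devroye and Wagner (1979) of a single leave-one-out classification problem with independent data.

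Section 2 defines the algorithms and Section 3 states the results. Sections 4 and 5 apply them to the Black–Scholes model and to particular regressions, and Section 6 concludes. The proofs are in the Appendix.

## 2. Method

We use the following conventions.

- The exercise dates are indexed by $1,\dots,I$, with $I\ge2$. The states $S^{[0]},\dots,S^{[I]}$ form a Markov chain in standard Borel spaces, and $S^{[0]}$ is deterministic. The law of $S^{[i]}$ is $\mu_i$.
- The discounted payout is $Z^{[i]}(s)\ge0$. We put $Z^*=\max_i Z^{[i]}(S^{[i]})$ and assume $\mathbb E Z^*<\infty$.
- The value functions are $V^{[I]}=Z^{[I]}$ and $V^{[i]}=\max(Z^{[i]},C^{[i]})$, where $C^{[i]}(s)=\mathbb E[V^{[i+1]}(S^{[i+1]})\mid S^{[i]}=s]$. The true price is $V=C^{[0]}$.
- We simulate $N\ge2$ independent paths, marked by a subscript $n$. The *design* at date $i$ is $(S^{[i]}_1,\dots,S^{[i]}_N)$.

### 2.1. Linear leave-one-out rules

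A *linear rule* specifies, at each date $1\le i<I$, real weights $w_{nm}$ with $w_{nn}=0$ and thresholds $t_n\in[-\infty,\infty]$. These are arbitrary measurable functions of the design at that date, and they may depend on $i$ and $N$. We require only symmetry: relabeling the paths relabels the weights and thresholds in the same way.

Starting from $Y_n^{[I]}=Z_n^{[I]}$, the algorithm computes

$$
d_n=\mathbf 1\Big\{\sum_m w_{nm}Y_m^{[i+1]}\ge t_n\Big\},\qquad
Y_n^{[i]}=d_nY_n^{[i+1]}+(1-d_n)Z_n^{[i]},
$$

and returns $\hat V=N^{-1}\sum_nY_n^{[1]}$. Random tie-breaking is allowed by adding an independent coordinate to each state.

LOOLSM is the case

$$
w_{nm}=\frac{H_{nm}}{1-h_n}\qquad(m\ne n,\ h_n<1),\tag{1}
$$

where $H$ is the hat matrix and $h_n=H_{nn}$ is the leverage. The usual threshold is $t_n=Z_n^{[i]}$ if that payout is positive, and $t_n=-\infty$ otherwise.

### 2.2. An example of feedback

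Let $S^{[1]}=S^{[2]}$ be uniform on $[0,1]$, and let $S^{[3]}$ be an independent fair coin with values 0 and 1. The payouts are $0.6$, $0.5$ and $S^{[3]}$, so $V=0.6$. Predict the cash flow of each path by that of its nearest neighbor.

Let $m$ be the nearest neighbor of $n$, and $l$ that of $m$. Path $n$ continues at date 1 exactly when the coins of $m$ and $l$ both show 1, which has probability $1/4$. If $l=n$, it then receives 1. Otherwise it receives $0.5$ on average.

The event $l=n$ says that one of the two spacings next to $n$ is smaller than both adjacent spacings. Its probability tends to $2/3$. Hence

$$
\mathbb E\hat V-V\ \longrightarrow\ \frac23\cdot\frac{0.4}{4}-\frac13\cdot\frac{0.1}{4}=\frac7{120}.
$$

The feedback survives because the state does not move between the two regressions.

## 3. Bounds on overvaluation

### 3.1. Measuring the effect of a swap

**Assumption 1.** The law of $(S^{[i]},S^{[i+1]})$ has a density $q_i$ with respect to $\mu_i\otimes\mu_{i+1}$ for $1\le i<I$. We put $q_0=1$.

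This holds whenever each transition has a density with respect to a $\sigma$-finite measure.

Fix a date $i$, and abbreviate

$$
q=q_i,\quad s_n=S_n^{[i]},\quad y_n=S_n^{[i+1]},\quad F_n=(S_n^{[i+1]},\dots,S_n^{[I]}),\quad Y_n=Y_n^{[i+1]}.
$$

We call $F_n$ the *future* of path $n$. For a random variable $G$, let $G^{(nm)}$ be its value after $F_n$ and $F_m$ are interchanged with the design held fixed. Define

$$
r(y,y')=\int q(s,y)q(s,y')\,\mu_i(ds),\qquad
\kappa_{nm}=\frac{q(s_n,y_m)\,q(s_m,y_n)}{r(y_n,y_m)},
$$

with $\kappa_{nm}=0$ if $r(y_n,y_m)$ is zero or infinite. Lemma 1 shows that $\kappa_{nm}$ has mean one and makes the swap measure-preserving.

The *near-tie term* is

$$
\theta_i=\mathbb E\Big[\kappa_{12}\,|Y_1-Y_2|\;\mathbf 1\{w_{12}<0,\ d_1\ne d_1^{(12)}\}\Big].
$$

It counts only the event that changing one typical regressand, carrying a negative weight, reverses a decision. We also use two constants of the model, which may be infinite:

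$$
\chi_i=\mathbb E\kappa_{12}^2,\qquad
\gamma_i=\int\|q_i(s,\cdot)\|_{L^3(\mu_{i+1})}\,\mu_i(ds).
$$

### 3.2. Main results

Suppose that path 1 holds the larger cash flow and hands it to path 2. If $w_{12}\ge0$, the prediction for path 1 can only rise. Owning a good future therefore does not make a path more likely to continue. It remains to control the effect of the swap on the other decisions, and linearity does this for any weights.

**Theorem 1.** *Under Assumption 1 there is a sequence $\delta_N\to0$, depending only on the chain and the payouts, such that every linear rule satisfies*

$$
\mathbb E(\hat V-V)^+\le\delta_N+\frac12\sum_{i=1}^{I-1}\theta_i.\tag{2}
$$

*If $Z^*\le b$ and the constants $\chi_i,\gamma_i$ are finite, one may take*

$$
\delta_N=40\,b\,N^{-1/4}\sum_{i=1}^{I-1}\gamma_{i-1}\,\chi_i^{1/4}.\tag{3}
$$

The left side of (2) bounds the bias $\mathbb E\hat V-V$. By Markov's inequality, it also controls overvaluation in a single run.

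To *dither* a rule at level $\sigma>0$ is to use $Y_m+\sigma\xi_m$ in place of $Y_m$ when computing the decisions. The $\xi_m$ are independent standard normals, drawn afresh at each date. The cash flows themselves are not perturbed, and the closed form (1) still applies.

**Corollary 1.** *Let Assumption 1 hold.*

1. *Every linear rule with nonnegative weights satisfies $\mathbb E(\hat V-V)^+\le\delta_N$.*
2. *If $\sigma_N\sqrt N\to\infty$, then $\sup\mathbb E(\hat V-V)^+\to0$, where the supremum is over all linear rules dithered at level $\sigma_N$. In the setting of (3), the choice $\sigma_N=bN^{-1/4}$ gives*
$$
\mathbb E(\hat V-V)^+\le\delta_N+\tfrac12\,bN^{-1/4}\sum_{i=1}^{I-1}\chi_i^{1/2}.
$$

The example of Section 2.2 has nonnegative weights, so Assumption 1 cannot be removed.

The next result needs no dithering.

**Assumption 2.** The states lie in $\mathbb R^d$, and each $q_i$ is continuous and strictly positive. Moreover, $\mathbb E(Z^*)^2<\infty$, $\mathbb P(Z^{[I]}>0)>0$, and no payout has an atom in $(0,\infty)$.

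**Theorem 2.** *Let Assumptions 1 and 2 hold. Consider a sequence of linear rules of the form (1), with $H$ symmetric and $0\preceq H\preceq\mathrm{Id}$. Suppose that $t_n\in\{Z_n^{[i]},-\infty\}$, with $t_n=-\infty$ whenever $Z_n^{[i]}=0$. Suppose also that, at each date,*

$$
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P(t_1>-\infty,\ h_1>1-\delta)=0.\tag{4}
$$

*Then $\mathbb E(\hat V-V)^+\to0$.*

There is no restriction on the rank of $H$ and no margin condition at the exercise boundary. Condition (4) holds for any basis if paths with leverage above a fixed level, such as $0.99$, are always continued.

Finally, we identify what the LOOLSM price measures. Suppose that the rule comes from a regression method, symmetric in its data and linear in the regressands, and from a threshold function $t(s)$. Let $\pi^{-J}(s)$ indicate continuation at state $s$ when the method is fitted to the pairs $(s_m,Y_m)$ with $m\notin J$. Thus $d_n=\pi^{-n}(s_n)$.

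We call a sequence of such rules *stable* if, at each date,

$$
\mathbb P\big(\pi^{-1}(s_1)\ne\pi^{-\{1,2\}}(s_1)\big)\to0.\tag{5}
$$

This concerns one regression with given regressands, and not a rerun of the backward induction. Using $\pi^{-1}$ at every date defines an exercise policy. Let $V^\pi$ be its expected payout on a new path, given the simulation. Then $V^\pi\le V$.

**Theorem 3.** *Let Assumption 1 hold with every $q_i>0$. For a stable sequence of rules, $\mathbb E|\hat V-V^\pi|\to0$.*

## 4. The Black–Scholes model

Take as the state the $d$-dimensional standard Brownian motion that drives the assets. Let the exercise times be $T_i$, with $T_0=0$ and $\Delta_i=T_{i+1}-T_i$. Then

$$
\chi_i=(1+2T_i/\Delta_i)^d,\qquad \gamma_i=(1+3T_i/\Delta_i)^{d/3}.\tag{6}
$$

Both constants factor over coordinates, so it suffices to check $d=1$. Write $T=T_i$ and $\Delta=\Delta_i$.

The probability measure $q(s,y)q(s,y')\mu_i(ds)/r(y,y')$ is normal with mean $\beta(y+y')$ and variance $\beta\Delta$, where $\beta=T/(\Delta+2T)$. Let $\phi$ be the centered normal density with variance $(1+\beta)\Delta$. Integrating out $s_1$ and $s_2$ gives

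$$
\chi_i=\iint\phi\big(y'-\beta(y+y')\big)\,\phi\big(y-\beta(y+y')\big)\,dy\,dy'=\frac1{1-2\beta}.
$$

Next let $\rho^2=T/(T+\Delta)$. For $T>0$, a Gaussian integral gives

$$
\|q(s,\cdot)\|_3=(1-\rho^2)^{-1/3}(1+2\rho^2)^{-1/6}\exp\frac{\rho^2s^2}{(1+2\rho^2)T}.
$$

Its mean is $\big((1+2\rho^2)/(1-\rho^2)\big)^{1/3}$, which proves (6).

For equally spaced dates and $Z^*\le b$, (3) is therefore at most

$$
40\,b\,I\,(3I)^{7d/12}\,N^{-1/4}.
$$

For fixed $d$, this is polynomial in the number of dates. Assumption 2 holds for the put, best-of call and basket call examined by Woo, Liu and Choi.

## 5. Application to regression estimators

**Local averaging.** Nearest-neighbor, partition and nonnegative kernel estimates fall under Corollary 1(1), for any bandwidth. The $k$-nearest-neighbor rule is also stable whenever $k=o(N)$, including $k=1$. Indeed, path 2 is among the $k$ neighbors of path 1 with probability $k/(N-1)$.

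**Least squares and ridge regression.** Their hat matrices satisfy $0\preceq H\preceq\mathrm{Id}$. Condition (4) holds if $M/N\to0$, because $\mathbb Eh_1\le M/N$.

It also holds for kernel ridge regression with any bandwidth. Let $H=K(K+\lambda\,\mathrm{Id})^{-1}$, with $K_{nn}\le1$ and $\lambda$ bounded away from zero. Then $h_n\le1/(1+\lambda)$, although the trace of $H$ may be of order $N$.

With the usual thresholds and a basis or kernel chosen independently of the paths, these methods are stable under three conditions:

- $\mathbb E(Z^*)^2<\infty$;
- $(1-h_1)^{-1}$ is bounded in probability;
- $|\sum_mw_{1m}Y_m-t_1|^{-1}$ is bounded in probability, that is, there are asymptotically no ties.

To see this, put $J=\{1,2\}$ and $e=(\mathrm{Id}-H)Y$. The leave-two-out residuals are $\tilde e=(\mathrm{Id}-H_{JJ})^{-1}e_J$, and the two predictions compared in (5) differ by $w_{12}\tilde e_2$. Exchangeability gives $\mathbb EH_{12}^2\le1/(N-1)$ and $\mathbb Ee_1^2\le\mathbb E(Z^*)^2$. Hence the difference tends to zero in probability, and (5) follows.

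**Other linear estimates.** Corollary 1(2) covers weighted least squares with weights determined by the design, local polynomials, and leave-one-out minimum-norm interpolation. It needs no condition on the leverages.

**Choosing the regression.** One may run several rules on the same paths and keep the highest price. In the setting of (3), a union bound shows that overvaluation still vanishes for $o(N^{1/4})$ candidates, each nonnegative or dithered at level $bN^{-1/4}$. For a fixed number of candidates satisfying Theorem 3, the selected policy is within $o_P(1)$ of the best candidate policy.

## 6. Conclusion

When transitions have densities, leaving out one path at each date prevents asymptotic overvaluation for linear regressions of any complexity, provided that near ties are negligible. We have shown that they are negligible for nonnegative weights, for dithered rules, and under the conditions of Theorem 2.

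We do not claim that the exponent $1/4$ is optimal, and the constants in (6) grow exponentially with $d$. The results do not cover nonlinear methods such as LASSO, or states with frozen continuous coordinates, such as past fixings. The case of undithered signed weights with leverages accumulating at one remains open.

## Appendix A. Proof of Theorem 1 and Corollary 1

Fix $1\le i<I$ and use the notation of Section 3.1. Put $\mu=\mu_i$, $\nu=\mu_{i+1}$ and $\mathbf F=(F_1,\dots,F_N)$, and let $\Lambda$ be the law of $F_1$. Two facts are used throughout.

- The pairs $(s_n,F_n)$ are independent, each with density $q(s_n,y_n)$ relative to $\mu\otimes\Lambda$. Given $\mathbf F$, the $s_n$ are independent with laws $q(\cdot,y_n)\mu$.
- The vector $Y$ is a function of $\mathbf F$, and permuting the futures permutes its entries. This follows from symmetry by backward induction. Thus the swap $(nm)$ interchanges $Y_n$ and $Y_m$, and it fixes the other cash flows, the weights and the thresholds.

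For $L\in[1,\infty]$, define

$$
k_{nm}=\kappa_{nm}\mathbf 1\{\kappa_{nm}\le L,\ \kappa_{nm}^{(nm)}\le L\},\qquad
\bar k_n=\frac1N\sum_{m\ne n}k_{nm},
$$

$$
\tau_i=1-\mathbb Ek_{12},\qquad \bar\chi_i=\max(1,\mathbb Ek_{12}^2),\qquad
\varepsilon_i=\tau_i+\sqrt{\bar\chi_i/N}+1/N.
$$

For $i=0$ we put $\tau_0=0$ and $\bar\chi_0=1$. We take $L=\infty$ to prove (3), and $L=\sqrt N$ otherwise. In the latter case $\varepsilon_i\to0$, because Lemma 1 gives $\mathbb E\kappa_{12}=1$, so that $\bar\chi_i\le L$ and $\tau_i\to0$.

**Lemma 1.**

1. *We have $\mathbb E[k_{nm}G]=\mathbb E[k_{nm}G^{(nm)}]$ whenever either side is defined. The same holds for $\kappa_{nm}$.*
2. *We have $\mathbb E[\kappa_{nm}\mid s_n,\mathbf F]=q(s_n,y_m)$. In particular, $\mathbb E[\kappa_{nm}\mid s_n,F_n]=1$.*
3. *We have $\mathbb E|1-\bar k_n|\le\varepsilon_i$.*
4. *For deterministic $f$ with values in $[0,1]$, and also when $i=0$,*
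$$
\mathbb E\int\Big|\frac1N\sum_mq(s,y_m)f(y_m)-\int q(s,y)f(y)\,\nu(dy)\Big|\,\mu(ds)\le2\varepsilon_i.
$$

*Proof.* (1) The swap preserves the reference measure $(\mu\otimes\Lambda)^{\otimes N}$. It also preserves the product $k_{nm}\,q(s_n,y_n)\,q(s_m,y_m)$, since $r$ is symmetric.

(2) Integrating $q(s_m,y_n)$ against $q(s_m,y_m)\mu(ds_m)$ gives $r(y_n,y_m)$, which cancels the denominator. We have $r<\infty$ almost surely, because $\iint r\,d\nu\,d\nu=1$. On $\{r=0\}$ we have $q(s_n,y_m)=0$ almost surely, because $\mathbb E[q(s_n,y_m)\mid\mathbf F]=r(y_n,y_m)$.

(3) Given $(s_n,F_n)$, the $k_{nm}$ are independent and have mean at most one. The conditional mean of $\bar k_n$ thus falls short of one by at most $\tau_i+1/N$ on average. The expected conditional variance is at most $\bar\chi_i/N$.

(4) The case $i=0$ is the variance bound for a sample mean. For $i\ge1$, put $\tilde q(s_1,y_2)=\mathbb E[k_{12}\mid s_1,y_2]$. The pair $(s_1,y_2)$ has law $\mu\otimes\nu$. Hence $0\le\tilde q\le q$, $\iint(q-\tilde q)=\tau_i$ and $\iint\tilde q^2\le\bar\chi_i$. Replacing $q$ by $\tilde q$ costs at most $2\tau_i$, and the variance bound contributes $\sqrt{\bar\chi_i/N}$. ∎

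The next lemma is the main step. Put $U_n=\min(Y_n,1)$, and define the mesh average

$$
R^{[i]}(s)=R(s)=\frac1N\sum_mq(s,y_m)U_m.
$$

This definition also applies at $i=0$. Let $c(s)\in[0,1]$ be a function of $s$ that may depend symmetrically on $\mathbf F$. For $a\ge0$, put

$$
X[a]=\frac1N\sum_na(s_n)\,d_n\,\big(U_n-c(s_n)\big).
$$

Finally, with $p(x,u)=\mu\{s:q_{i-1}(x,s)>u\}$, put

$$
\Gamma_i=\int\!\!\int_0^\infty\min\Big(p(x,u),\ 3(\bar\chi_i/N)^{1/4}\sqrt{p(x,u)}\Big)\,du\,\mu_{i-1}(dx).
$$

Since $p$ integrates to one, dominated convergence gives $\Gamma_i\to0$ when $L=\sqrt N$.

**Lemma 2.** *Every linear rule satisfies*

$$
\int\mathbb E\big(X[q_{i-1}(x,\cdot)]\big)^+\mu_{i-1}(dx)\le\mathbb E\int(R-c)^+d\mu+5\varepsilon_i+\frac{\theta_i}2+\Gamma_i.
$$

*The same holds with $U$ replaced by $1-U$ in $X$ and $R$, and with $w_{12}<0$ replaced by $w_{12}>0$ in $\theta_i$.*

*Proof.*

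**Step 1: comparison with the mesh.** Put $K_n=N^{-1}\sum_{m\ne n}k_{nm}U_m$. Then

$$
U_n-c(s_n)=\frac1N\sum_{m\ne n}k_{nm}(U_n-U_m)+J_n,\qquad
J_n=U_n(1-\bar k_n)+K_n-c(s_n).\tag{7}
$$

Given $(s_n,\mathbf F)$, the terms of $K_n$ are independent. By Lemma 1(2), their sum has conditional mean at most $R(s_n)$. Therefore $K_n\le R(s_n)+|\zeta_n|$, where $\zeta_n$ is the centered sum and $\mathbb E|\zeta_n|\le\varepsilon_i$. Also $K_n\le1+|1-\bar k_n|$. With $g=\min(1,(R-c)^+)$, these two bounds give

$$
J_n^+\le g(s_n)+|\zeta_n|+2|1-\bar k_n|.
$$

The function $g$ is symmetric in $\mathbf F$. Put $\bar q=N^{-1}\sum_nq(\cdot,y_n)$. Exchangeability and Lemma 1(4) give

$$
\mathbb Eg(s_1)=\mathbb E\int g\,\bar q\,d\mu\le\mathbb E\int g\,d\mu+2\varepsilon_i.
$$

Define

$$
\Theta=J_1^++\tfrac12\kappa_{12}|Y_1-Y_2|\,\mathbf 1\{w_{12}<0,\ d_1\ne d_1^{(12)}\}.
$$

We have shown that

$$
\mathbb E\Theta\le\mathbb E\int(R-c)^+d\mu+5\varepsilon_i+\theta_i/2.\tag{8}
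$$

**Step 2: symmetrization.** Let $A$ be a measurable set of states. Put $p=\mu(A)$, $a_n=\mathbf 1_A(s_n)$ and $X=X[\mathbf 1_A]$. We claim that

$$
\mathbb EX^+\le\mathbb E[a_1\Theta]+\min\big(p,\ 3\sqrt p\,(\bar\chi_i/N)^{1/4}\big).\tag{9}
$$

Always $\mathbb EX^+\le p$. This proves (9) when $p<1/N$, so assume $p\ge1/N$.

For $\lambda>0$, let $\varphi(x)=\min(1,x^+/\lambda)$. Then $x^+\le\lambda/4+x\varphi(x)$. By (7),

$$
\mathbb EX^+\le\frac\lambda4+\mathbb E[a_1J_1^+]+\frac1{N^2}\sum_{n\ne m}\mathbb E\big[a_nk_{nm}(U_n-U_m)\,d_n\varphi(X)\big].
$$

By Lemma 1(1), each expectation in the sum equals

$$
\tfrac12\,\mathbb E\Big[a_nk_{nm}(U_n-U_m)\Big\{(d_n-d_n^{(nm)})\varphi(X)+d_n^{(nm)}\big(\varphi(X)-\varphi(X^{(nm)})\big)\Big\}\Big].
$$

The swap adds $w_{nm}(Y_n-Y_m)$ to the prediction for path $n$. Hence $(U_n-U_m)(d_n-d_n^{(nm)})\le0$ whenever $w_{nm}\ge0$. Since $\varphi$ is $\lambda^{-1}$-Lipschitz, we obtain

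$$
\mathbb EX^+\le\frac\lambda4+\mathbb E[a_1\Theta]+\frac{\Sigma}{2\lambda},\tag{10}
$$

where

$$
\Sigma=\frac1{N^2}\sum_{n\ne m}\mathbb E\big[a_nk_{nm}|U_n-U_m|\,|X-X^{(nm)}|\big].
$$

**Step 3: counting reversed decisions.** The swap leaves $c$ unchanged, so

$$
|X-X^{(nm)}|\le\frac2N+\frac1N\sum_la_l\,|d_l-d_l^{(nm)}|.
$$

The first term contributes at most $2p/N$ to $\Sigma$.

For the second, note that the swap adds $(w_{ln}-w_{lm})(Y_m-Y_n)$ to the prediction for path $l$. This includes the cases $l=n$ and $l=m$. With $\sigma^l_{nm}=\operatorname{sign}(w_{ln}-w_{lm})$, it follows that

$$
|U_n-U_m|\,|d_l-d_l^{(nm)}|=\sigma^l_{nm}(U_n-U_m)(d_l-d_l^{(nm)}).
$$

Put

$$
T^l_{nm}=a_n\sigma^l_{nm}k_{nm}(U_n-U_m),\qquad W_l=\frac1{N^2}\sum_{n\ne m}T^l_{nm}.
$$

The signs depend only on the design. Another use of Lemma 1(1) therefore gives

$$
\Sigma\le\frac{2p}N+\frac2N\sum_l\mathbb E[a_ld_lW_l].
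$$

If $\{n,m\}$ and $\{n',m'\}$ are disjoint, the swap $(nm)$ fixes $a_lT^l_{n'm'}$ and reverses the sign of $U_n-U_m$. Hence $\mathbb E[a_lT^l_{nm}T^l_{n'm'}]=0$. Each ordered pair meets at most $4N$ ordered pairs, so

$$
\mathbb E[a_lW_l^2]\le\frac4{N^3}\sum_{n\ne m}\mathbb E[a_lk_{nm}^2].
$$

For $l\notin\{n,m\}$, the variables $a_l$ and $k_{nm}$ are independent. Averaging over $l$ thus yields

$$
\frac1N\sum_l\mathbb E[a_lW_l^2]\le\frac4N\Big(p+\frac2N\Big)\bar\chi_i\le\frac{12\,p\,\bar\chi_i}N.
$$

The Cauchy–Schwarz inequality now gives

$$
\Sigma\le\frac{2p}N+2\sqrt{12}\,p\sqrt{\bar\chi_i/N}\le9p\sqrt{\bar\chi_i/N}.
$$

Taking $\lambda=4\sqrt p\,(\bar\chi_i/N)^{1/4}$ in (10) proves (9).

**Step 4: integration.** We have $X[a]^+\le\int_0^\infty X[\mathbf 1\{a>u\}]^+du$. Apply (9) to the level sets of $a=q_{i-1}(x,\cdot)$, and integrate in $u$ and $x$. Since $\int q_{i-1}(x,s_1)\mu_{i-1}(dx)=1$ almost surely, the result is at most $\mathbb E\Theta+\Gamma_i$. Now use (8).

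For $1-U$, the same proof applies with the sign condition on $w_{nm}$ reversed in Step 2 and with $-\sigma^l_{nm}$ in Step 3. ∎

**Proof of Theorem 1.** Let $\bar V^{[i]}$ and $\bar C^{[i]}$ be the value and continuation functions for the payouts $\min(Z^{[i]},1)$. Put

$$
e_i=\mathbb E\int(R^{[i]}-\bar C^{[i]})^+d\mu_i.
$$

Lemma 1(4) gives $e_{I-1}\le2\varepsilon_{I-1}$. Whatever the decision $d_n$,

$$
\min(Y_n^{[i]},1)\le\bar V^{[i]}(s_n)+d_n\big(U_n-\bar C^{[i]}(s_n)\big).
$$

Multiply by $q_{i-1}(x,s_n)$ and average over $n$. Apply Lemma 1(4) at date $i-1$ to the first term, and Lemma 2 with $c=\bar C^{[i]}$ to the second. This gives

$$
e_{i-1}\le e_i+2\varepsilon_{i-1}+5\varepsilon_i+\Gamma_i+\theta_i/2.
$$

Consequently,

$$
e_0\le\eta_N+\frac12\sum_{i=1}^{I-1}\theta_i,\qquad
\eta_N=7\sum_{i=0}^{I-1}\varepsilon_i+\sum_{i=1}^{I-1}\Gamma_i.
$$

Apply this after dividing all payouts and thresholds by $b>0$, which changes no decision. The option with capped payouts is worth at most $V$. Hence

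$$
\mathbb E(\hat V-V)^+\le b\,\eta_N+\mathbb E(Z^*-b)^++\frac12\sum_i\theta_i.
$$

With $L=\sqrt N$ we have $\eta_N\to0$. The infimum over $b$ of the first two terms is the required $\delta_N$.

For (3), take $L=\infty$. Then $\tau_i=0$ and $\bar\chi_i=\chi_i$. We may assume that every $\chi_i\le N$, since otherwise (3) exceeds $b$. Then $\varepsilon_i\le2(\chi_i/N)^{1/4}$ and $\varepsilon_0\le\varepsilon_1$.

Markov's inequality gives $p(x,u)\le\min(1,\|q_{i-1}(x,\cdot)\|_3^3/u^3)$. Therefore $\int_0^\infty\sqrt{p(x,u)}\,du\le3\|q_{i-1}(x,\cdot)\|_3$, and

$$
\Gamma_i\le9\gamma_{i-1}(\chi_i/N)^{1/4}.
$$

Since $\gamma_{i-1}\ge1$, we conclude that $\eta_N\le37\sum_{i\ge1}\gamma_{i-1}(\chi_i/N)^{1/4}$. ∎

**Proof of Corollary 1.** In case (1), every $\theta_i$ is zero.

In case (2), add $\xi_m$ to the state and absorb $\sigma\sum_mw_{nm}\xi_m$ into $t_n$. This gives a linear rule and changes neither $q_i$ nor $V$.

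Condition on everything except the noise at date $i$. The noise in the prediction for path 1 is normal with standard deviation $\sigma\|w_{1\cdot}\|_2$. A reversal requires it to fall in an interval of length $|w_{12}||Y_1-Y_2|$. Put $v=|w_{12}|/\|w_{1\cdot}\|_2$, with $0/0=0$. Then

$$
\theta_i\le\mathbb E\Big[\kappa_{12}|Y_1-Y_2|\min\Big(1,\frac{v\,|Y_1-Y_2|}{\sqrt{2\pi}\,\sigma}\Big)\Big].
$$

Exchangeability gives $\mathbb Ev^2\le1/(N-1)$ for every rule. The minimum therefore tends to zero in probability, uniformly over rules.

Let $Z_n^\circ$ be the largest payout of path $n$ after date $i$. The factor $\kappa_{12}|Y_1-Y_2|$ is dominated by $\kappa_{12}(Z_1^\circ+Z_2^\circ)$. This variable is integrable by Lemma 1(2), and its law does not depend on $N$. Hence $\theta_i\to0$ uniformly.

If $Z^*\le b$, the Cauchy–Schwarz inequality gives $\theta_i\le b^2\sqrt{\chi_i}\big/\big(\sigma\sqrt{2\pi(N-1)}\big)$. This yields the stated rate. ∎

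## Appendix B. Proof of Theorem 2

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Put $Q(G;\ell)=\sup_x\mathbb P(x\le G\le x+\ell)$. There is an absolute constant $C_0$ such that independent random variables $G_j$ satisfy

$$
Q\Big(\sum_jG_j;\ell\Big)\le C_0\Big(\sum_j\big(1-Q(G_j;\ell)\big)\Big)^{-1/2}.
$$

Fix a date $i$. By Theorem 1 and the domination used in Corollary 1, it suffices to show that

$$
E=\{w_{12}<0,\ d_1\ne d_1^{(12)}\}
$$

has vanishing probability. Write $w_m=w_{1m}$ and $\mathcal L=\sum_mw_mY_m-t_1$. On $E$ we have $t_1=Z_1^{[i]}>0$ and $|\mathcal L|\le|w_2||Y_1-Y_2|$. Fix $\epsilon\in(0,1/2)$. All constants below may depend on $\epsilon$, but not on $N$.

**Step 1: the scale of a tie.** Choose $b,\eta,\delta>0$ so that, for large $N$, each of the events

$$
\{\max(Z_1^*,Z_2^*)>b\},\qquad\{0<Z_1^{[i]}<\eta\},\qquad\{t_1>-\infty,\ h_1>1-\delta\}
$$

has probability at most $\epsilon$. Let $\omega$ be the $\lceil\epsilon N\rceil$-th largest of the negative parts $w_2^-,\dots,w_N^-$. Exchangeability gives $\mathbb P(w_2^->\omega)\le2\epsilon$. Define

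$$
D=\{\omega>0,\ t_1\ge\eta,\ h_1\le1-\delta\},\qquad T=D\cap\{|\mathcal L|\le b\omega\}.
$$

Then $\mathbb P(E)\le\mathbb P(T)+5\epsilon$, and $D$ depends only on the design. Since $H^2\preceq H$, on $D$ we have

$$
\sum_mw_m^2\le\frac{h_1}{1-h_1}\le\frac1\delta,\qquad\omega\le(\delta\epsilon N)^{-1/2}.\tag{11}
$$

**Step 2: discarding outliers.** Take a closed ball $\mathcal K$ and $\alpha\in(0,1)$. Call path $m$ *regular* if $s_m,y_m\in\mathcal K$ and $\alpha\le Y_m\le1/\alpha$. Put $v_m=Y_m\mathbf 1\{m\text{ is not regular}\}$. Then

$$
v_m\le\alpha+Z_m^*\mathbf 1_{O_m},\qquad O_m=\{s_m\notin\mathcal K\ \text{or}\ y_m\notin\mathcal K\ \text{or}\ Z_m^*>1/\alpha\}.
$$

The off-diagonal part of $H$ has operator norm at most one. By exchangeability,

$$
\mathbb E\Big[\mathbf 1_D\Big(\sum_mw_mv_m\Big)^2\Big]\le\delta^{-2}\,\mathbb Ev_1^2.
$$

The right side is small, uniformly in $N$, when $\mathcal K$ is large and $\alpha$ is small. Choose them so that

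$$
\mathbb P\Big(D,\ \Big|\sum_mw_mv_m\Big|>\frac\eta4\Big)\le\epsilon,\qquad
\mathbb P(O_1)\le\frac\epsilon8,\qquad
\mathbb P(y_1\in\mathcal K,\ Z_1^{[I]}>0)>0.
$$

For large $N$ we have $b\omega\le\eta/4$ on $D$. Outside an event of probability $\epsilon$, the event $T$ therefore implies

$$
\sum_{m\text{ regular}}w_mY_m\ge\eta/2.\tag{12}
$$

With probability tending to one, at most $\epsilon N/4$ of the events $O_m$ occur.

Let $\rho=(\max q/\min q)^2$, with the extrema taken over $\mathcal K\times\mathcal K$. Swapping the futures of two paths whose $s$ and $y$ lie in $\mathcal K$ changes the density by a factor of at most $\rho$. Define the following sets, which depend only on the design:

$$
\mathcal P=\{m:w_m>0,\ s_m\in\mathcal K\},\qquad
\mathcal N=\{m:w_m\le-\omega,\ s_m\in\mathcal K\}.
$$

On $D$ we have $|\mathcal N|\ge\epsilon N/2$, outside an event of vanishing probability.

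**Step 3: many positive weights.** Let $K$ be an integer to be chosen. Given a design in $D$ with $|\mathcal P|,|\mathcal N|\ge K$, select $K$ disjoint pairs $(j,m)\in\mathcal P\times\mathcal N$. Call a pair *active* if:

- $y_j,y_m\in\mathcal K$;
- both final payouts are positive;
- every positive payout of $j$ after date $i$ differs by at least $\beta$ from every such payout of $m$.

Given $s_j\in\mathcal K$, the law of $F_j$ on $\{y_j\in\mathcal K\}$ dominates $(\min q)\Lambda$. Positive payouts have no atoms. We can therefore fix $\beta,p_0>0$, independently of $K$, so that the pairs are active independently and each with conditional probability at least $p_0$.

The rule never exercises early at a zero payout. In an active pair both cash flows are thus positive, and $|Y_j-Y_m|\ge\beta$.

Condition further on which pairs are active, on the unordered futures within each active pair, and on all other futures. The orientations of the active pairs are independent, and each orientation has probability at least $1/(1+\rho)$. The cash flow attached to each future is now fixed. Reversing one pair changes $\mathcal L$ by at least $\beta\omega$.

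Apply the Kolmogorov–Rogozin inequality with $\ell=\beta\omega/2$, and cover $[-b\omega,b\omega]$ by $\lceil4b/\beta\rceil$ intervals of that length. With $n_a\ge1$ active pairs, the conditional probability of $T$ is at most

$$
C_0\lceil4b/\beta\rceil\sqrt{(1+\rho)/n_a}.
$$

The number $n_a$ stochastically dominates a binomial variable with parameters $K$ and $p_0$. We may thus fix $K$ so that

$$
\mathbb P(T,\ |\mathcal P|\ge K)\le\epsilon+o(1).
$$

**Step 4: few positive weights.** If $|\mathcal P|<K$ and (12) holds, some regular $j\in\mathcal P$ has $w_j\ge w_*:=\alpha\eta/(2K)$. Fix a design in $D$ and an index $j\in\mathcal P$ with $w_j\ge w_*$. Put

$$
T_j=T\cap\{j\text{ is regular}\},\qquad B_m=\{y_m\in\mathcal K,\ Y_m\le1/\alpha\},
$$

$$
\mathcal M=\{m\ne j:s_m\in\mathcal K,\ |w_m|\le N^{-1/4}\}.
$$

By (11), at most $\sqrt N/\delta$ weights exceed $N^{-1/4}$ in absolute value. When $N$ is large and at most $\epsilon N/4$ of the $O_m$ occur, $B_m$ therefore holds for at least $N/2$ indices in $\mathcal M$. In that case

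$$
\mathbf 1_{T_j}\le\frac2N\sum_{m\in\mathcal M}\mathbf 1_{T_j\cap B_m}.
$$

Swap $F_j$ and $F_m$. Given the design, the probability of $T_j\cap B_m$ is at most $\rho$ times that of

$$
\big\{\alpha\le Y_m\le1/\alpha,\quad Y_j\le1/\alpha,\quad|\mathcal L+(w_j-w_m)(Y_m-Y_j)|\le b\omega\big\}.
$$

On this event $Y_m$ is positive and lies within

$$
\ell_N=\big(b(\delta\epsilon N)^{-1/2}+N^{-1/4}/\alpha\big)/w_*
$$

of $Y_j-\mathcal L/w_j$. This center does not depend on $m$. Each $Y_m$ is a payout of path $m$, so the fraction of such indices is at most

$$
\Psi_N=\sum_{k>i}\sup_x\frac1N\#\{m:Z_m^{[k]}>0,\ |Z_m^{[k]}-x|\le\ell_N\}.
$$

We have $\ell_N\to0$, and positive payouts have no atoms. The Glivenko–Cantelli theorem then gives $\mathbb E\Psi_N\to0$.

Summing over fewer than $K$ values of $j$, the probability that $T$, (12) and $|\mathcal P|<K$ all hold is at most $2K\rho\,\mathbb E\Psi_N+o(1)$.

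Altogether $\limsup_N\mathbb P(E)\le7\epsilon$, and $\epsilon$ was arbitrary. ∎

## Appendix C. Proof of Theorem 3

Capping the collected payouts at $b$, with all decisions unchanged, alters each of $\hat V$ and $V^\pi$ by at most $\mathbb E(Z^*-b)^+$ in $L^1$. After rescaling, it suffices to value the payouts $z_i=\min(Z^{[i]},1)$. We use the notation of Appendix A with $L=\sqrt N$.

**Step 1: consequences of stability.** Put $\mathcal D=\{s:\pi^{-1}(s)\ne\pi^{-\{1,2\}}(s)\}$ and $G=\mathbf 1\{s_1\in\mathcal D\}$. By (5), $\mathbb EG\to0$.

The swap $(12)$ fixes $\pi^{-\{1,2\}}(s_1)$, so $\mathbf 1\{d_1\ne d_1^{(12)}\}\le G+G^{(12)}$. By Lemma 1(1), both versions of $\theta_i$ in Lemma 2 are at most $2\mathbb E[\kappa_{12}|Y_1-Y_2|G]$. This tends to zero by the domination used in Corollary 1.

The set $\mathcal D$ is determined by $\mathbf F$ and $s_2,\dots,s_N$. Hence $\mathbb EG=\mathbb E\int_{\mathcal D}q(s,y_1)\mu(ds)$, and for every $u>0$,

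$$
\mathbb E\mu(\mathcal D)\le(\mu\otimes\nu)\{q<u\}+\mathbb EG/u.
$$

Since $q>0$, this shows that $\mathbb E\mu(\mathcal D)\to0$. By symmetry, $\mathbb E\mu\{\pi^{-1}\ne\pi^{-2}\}\to0$. With $\bar\pi=N^{-1}\sum_n\pi^{-n}$, it follows that

$$
\mathbb E\int|\pi^{-1}-\bar\pi|\,d\mu\to0.\tag{13}
$$

Regard $\bar\pi$ as a probability of continuing. Define the value functions of this randomized policy by

$$
u_I=z_I,\qquad c_i(s)=\int q_i(s,y)u_{i+1}(y)\,\mu_{i+1}(dy),\qquad u_i=z_i+\bar\pi\,(c_i-z_i).
$$

Each $c_i$ is a symmetric function of the futures after date $i$. Coupling the two policies and using (13) at every date gives $\mathbb E|V^\pi-c_0|\to0$.

**Step 2: a law of large numbers for the decisions.** For deterministic $f$ with $|f|\le1$, we claim that

$$
\frac1N\sum_nf(s_n)d_n-\int f\bar\pi\,d\mu\to0\quad\text{in }L^1.\tag{14}
$$

Put

$$
\psi_n=f(s_n)\pi^{-n}(s_n)-\int f\pi^{-n}q(\cdot,y_n)\,d\mu.
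$$

It has mean zero given $\mathbf F$ and $(s_m)_{m\ne n}$. Let $\psi_1'$ be $\psi_1$ with $\pi^{-\{1,2\}}$ in place of $\pi^{-1}$. Then $\mathbb E|\psi_1-\psi_1'|\le2\mathbb EG$. Also $\mathbb E[\psi_1'\psi_2]=0$, because $\psi_1'$ does not involve $s_2$. Thus $|\mathbb E\psi_1\psi_2|\le4\mathbb EG$, and the average of the $\psi_n$ tends to zero in $L^2$.

By (13) and the integrability of $q$, we may replace $\pi^{-n}$ by $\bar\pi$ in the integrals. Their average is then $\int f\bar\pi\bar q\,d\mu$. Lemma 1(4) allows us to replace $\bar q$ by one, which proves (14).

To handle the random function $c_i$, approximate $q$ in $L^1(\mu\otimes\nu)$ by a finite sum $q'=\sum_jf_j(s)g_j(y)$ of products of bounded functions. Then $c_i$ differs from a combination of the $f_j$, with bounded random coefficients, by at most $\int|q-q'|(s,y)\,\nu(dy)$. This error bound is deterministic and has arbitrarily small $\mu$-mean. Hence (14) and the ordinary law of large numbers give

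$$
\frac1N\sum_na(s_n)\big[z_i(s_n)+d_n(c_i-z_i)(s_n)\big]-\int a\,u_i\,d\mu\to0\quad\text{in }L^1\tag{15}
$$

for every bounded $a$. Truncation extends (15) to $a\in L^1(\mu)$.

**Step 3: backward induction.** Put $e_i'=\mathbb E\int|R^{[i]}-c_i|\,d\mu_i$. Lemma 1(4) gives $e'_{I-1}\to0$.

For $a=q_{i-1}(x,\cdot)$, the difference $R^{[i-1]}(x)-c_{i-1}(x)$ is the left side of (15) plus $X[a]$, with $c=c_i$. The first part has expected absolute value at most two. By dominated convergence, its contribution to $e'_{i-1}$ vanishes.

Apply Lemma 2 to $(U,c_i)$ and to $(1-U,1-c_i)$. In the second application, the mesh average is $\bar q-R$, and

$$
(\bar q-R-1+c_i)^+\le|R-c_i|+|\bar q-1|.
$$

Together with Step 1 and Lemma 1(4), this gives $e'_{i-1}\le2e_i'+o(1)$. Hence $e_0'\to0$. Since $R^{[0]}$ is the capped LOOLSM price and $\mathbb E|V^\pi-c_0|\to0$, the theorem follows. ∎
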